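# Well-posedness and boundary stabilization of port-Hamiltonian wave systems by transport noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Port-Hamiltonian wave systems with a boundary force as input and the boundary velocity as output are considered on a bounded connected Lipschitz domain of any dimension. The scalar mass density and the stiffness are only bounded, measurable and uniformly positive. Without noise such systems can be ill-posed, and damping on part of the boundary need not stabilize them exponentially. A transport noise of arbitrarily small intensity, acting on the momentum alone, is shown to remove both obstructions. The stochastic system is well-posed in the mean-square Weiss–Salamon sense, and regular. If the strain operator has closed range and the initial strain lies in that range, damping on any boundary set of positive measure makes the mean energy decay exponentially. In dimension one, and for constant density on convex $C^2$ domains, the transport noise is proved to conserve the mean energy exactly. In these cases the same initial states are exactly observable in mean square, from any such set and in any positive time. A string and a membrane serve as illustrations.

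## Introduction

A boundary control system is well-posed in the sense of Weiss and Salamon when the final state and the $L^2$-norm of the output are bounded by the initial state and the $L^2$-norm of the input [22]. For port-Hamiltonian systems on an interval whose principal coefficient has a $C^1$ diagonalization, this follows from semigroup generation [24]. Lamoline and Winkin [13] carried the notion and this result over to systems driven by sufficiently regular additive noise. Their example is a string with force input, velocity output and a damper at one end. They proposed multiplicative noise and regularity as subjects for further study.

Outside the smooth one-dimensional setting, the deterministic theory meets three obstructions.

- In higher dimension, the wave equation with force input and velocity output is in general ill-posed, even with constant coefficients [14, 21].
- Observability and exponential decay fail when a ray avoids the observed or damped region [1, 20].
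- Even for a string, observability fails for some Hölder continuous densities [4]. See [10] for a characterization of exponential stability with measurable densities on an interval.

Additive noise cannot remove these obstructions, because it cancels in the difference of two solutions. We show that a multiplicative noise can. For the scalar wave equation, with velocity $v$ and strain $q$, the model is
$$
\rho\,dv=\operatorname{div}(Tq)\,dt+\sigma\sum_{j=1}^N\partial_jv\circ dw_j,\qquad dq=\nabla v\,dt .
$$
The noise is a formally skew-symmetric perturbation of the interconnection structure, in the spirit of the Stratonovich noise ports of [12]. The boundary force includes the flux of the Itô correction.

The following holds for every $\sigma>0$, on bounded connected Lipschitz domains, with bounded, measurable and uniformly positive coefficients.

1. The system is well-posed and regular (Theorem 3.2).
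2. If the strain operator has closed range and the initial strain lies in it, damping on any boundary set of positive measure gives exponential decay in mean square (Theorem 4.2). This covers the wave equation and anisotropic elasticity.
3. If $N=1$, or if $\rho$ is constant and the domain is convex and $C^2$, the transport noise conserves the mean energy (Theorem 3.3). The states in item 2 are then exactly observable in mean square, from any such set and in any positive time (Corollary 4.4).

The constants depend on the coefficients only through their upper and lower bounds.

Stochastic well-posed systems with bounded noise operators are studied in [11, 17]. Observability of wave equations with lower-order noise is proved in [23] under geometric conditions. Regularization by transport noise is exemplified by [6], and its effect on heat loss through a boundary is studied in [5]. The idea of a conservative noise on the momenta of a disordered medium comes from oscillator chains [3].

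The closest works are [16] and [2]. Liu and Luo [16] put transport noise on the velocity of a wave equation on the torus, and obtain weak solutions and a damped scaling limit. Bernardi and Lanconelli [2] show that transport noise on one component regularizes a weakly hyperbolic Cauchy problem. Neither treats boundary control or rough media. Solutions adapted to the noise, and their uniqueness through Wiener chaos, are ideas taken from [15, 18].

The noise puts back the energy that its Itô correction removes, so no bound on $\nabla v$ is available. In a *weighted* energy balance, however, a second-order term survives. We exploit it with weights that solve an elliptic equation in the rough medium. The main difficulty for stabilization is that the strain carries no noise. It is overcome by applying the weighted balance to the fluctuation about the mean, whose strain starts from zero.

Section 1 introduces the systems. Section 2 treats uniqueness and approximate solutions, Section 3 well-posedness, and Section 4 stabilization and observability. Examples follow in Section 5. Two technical proofs are given in the appendices.

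## 1. Stochastic port-Hamiltonian wave systems

Let $\mathcal O\subset\mathbb R^N$, $N\ge1$, be a bounded connected Lipschitz domain with outer normal $\nu$. We write $\int$ and $\int_\partial$ for integrals over $\mathcal O$ and $\partial\mathcal O$. For $N=1$ the boundary carries the counting measure. Let $V=H^1(\mathcal O;\mathbb R^n)$ and $U=L^2(\partial\mathcal O;\mathbb R^n)$, and let $\gamma:V\to U$ be the trace.

Given constant matrices $P_j\in\mathbb R^{k\times n}$, the strain operator and its principal symbol are
$$
\mathcal Dv=\sum_{j=1}^NP_j\partial_jv+P_0v,\qquad P(\xi)=\sum_{j=1}^N\xi_jP_j .
$$
The gradient gives the wave equation, and the symmetrized gradient gives linear elasticity. The next assumption is in force throughout.

**Assumption 1.1.** The scalar density $\rho$ and the symmetric $k\times k$ stiffness $T$ are measurable, with $0<m\le\rho\le M$ and $mI\le T\le MI$. The noise intensity $\sigma$ is positive.

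The state $\varepsilon=(p,q)$ consists of momentum and strain, and $v=p/\rho$ is the velocity. The Hamiltonian density is $\operatorname{diag}(\rho^{-1}I,T)$, so $\mathcal X=L^2(\mathcal O;\mathbb R^{n+k})$ is normed by
$$
\|\varepsilon\|_{\mathcal X}^2=\int\big(\rho|v|^2+q\cdot Tq\big).
$$

Let $w$ be a standard $N$-dimensional Brownian motion. Let $W$ be a Wiener process with trace class covariance $Q$ on a separable Hilbert space $Z$, and let $H\in\mathcal L(Z,L^2(\mathcal O;\mathbb R^n))$. The filtration $\mathbb F$ is the augmented one generated by $\mathcal F_0$, $w$ and $W$, which are independent. Set
$$
\mu=\frac{\sigma^2}{2\rho},\qquad c_H=\operatorname{Tr}[\rho^{-1}HQH^*]\le m^{-1}\|H\|^2\operatorname{Tr}Q .
$$

**Definition 1.2.** Let $K\in\mathcal L(U)$. A *stochastic port-Hamiltonian wave system* is given in Itô form by
$$
\begin{aligned}
dp&=\big(\operatorname{div}(\mu\nabla v)-\mathcal D^\dagger Tq\big)dt+\sigma\sum_j\partial_jv\,dw_j+H\,dW,\\
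dq&=\mathcal Dv\,dt,\\
u&=P(\nu)^\top Tq+\mu\partial_\nu v+Ky,\qquad y=\gamma v,
\end{aligned}\tag{1.1}
$$
where $\mathcal D^\dagger$ is the formal adjoint of $\mathcal D$.

The term $\operatorname{div}(\mu\nabla v)$ is the Itô correction of $\sigma\sum_j\partial_jv\circ dw_j$. Setting $\sigma=0$ gives back the usual force and velocity ports.

The velocity will only lie in $L^2$, so its trace is defined through its time integral. Embed $L^2$ in $V^*$ by the unweighted integral, and let $\mathcal D^*:L^2\to V^*$ and $\gamma^*:U\to V^*$ be the adjoints. For $h\in V$ put
$$
\langle\mathcal Af,h\rangle=a(f,h)=\int\mu\nabla f:\nabla h,\qquad
\langle F_j(v,y),h\rangle=\int_\partial\nu_j\,y\cdot h-\int v\cdot\partial_jh .
$$
If $v\in V$, then $F_j(v,\gamma v)=\partial_jv$. We denote by $L^2_{\mathbb F}$ the spaces of square integrable progressively measurable processes.

**Definition 1.3.** Let $\varepsilon_0\in L^2(\Omega,\mathcal F_0;\mathcal X)$ and let $u\in L^2_{\mathbb F}([0,t];U)$ for all $t$. A progressively measurable pair $(\varepsilon,y)$ is a *solution* of (1.1) if:

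1. $\varepsilon(t)$ and $z(t):=\int_0^tv\,ds$ are locally bounded in $L^2(\Omega;\mathcal X)$ and $L^2(\Omega;V)$ respectively, and $y\in L^2_{\mathbb F}([0,t];U)$ for all $t$;
2. for every $t$, almost surely, $\gamma z(t)=\int_0^ty\,ds$, $q(t)=q_0+\mathcal Dz(t)$, and in $V^*$
$$
p(t)+\mathcal Az(t)=p_0+\int_0^tG\,ds+\sigma\sum_j\int_0^tF_j(v,y)\,dw_j+HW(t),\tag{1.2}
$$
where $G=\gamma^*(u-Ky)-\mathcal D^*Tq$.

A solution restarted at time $s$ is again a solution, with $\mathcal F_s$ in place of $\mathcal F_0$.

We use two standard inequalities, the second for bounded $g\ge0$ with $\int_\partial g>0$:
$$
\|\gamma f\|^2\le C\|f\|_{L^2}\|f\|_{H^1},\qquad
\|f\|_{H^1}^2\le C\Big(\int|\nabla f|^2+\int_\partial g|f|^2\Big).\tag{1.3}
$$
Constants $C$ may depend on $\mathcal O,\mathcal D,m,M,\sigma,\|K\|$ and on the boundary functions $g,\kappa$ where these occur. Other dependences are indicated by subscripts.

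## 2. Uniqueness and approximate solutions

**Theorem 2.1.** *System (1.1) has at most one solution.*

*Proof.* By linearity take $\varepsilon_0=0$, $u=0$ and $H=0$. Let $B$ consist of $w$ and finitely many of the standard Brownian motions that generate $W$. For a deterministic step function $b$ and a bounded $\mathcal F_0$-measurable $\xi$, put
$$
\mathcal E_t=\xi\exp\Big(\int_0^tb\cdot dB-\frac12\int_0^t|b|^2ds\Big),\qquad \hat z(t)=\mathbb E[\mathcal E_tz(t)].
$$
Define $\hat v$ and $\hat y$ in the same way. Since $\mathcal E$ is a martingale, $\hat z(t)=\int_0^t\hat v\,ds$ and $\gamma\hat z(t)=\int_0^t\hat y\,ds$. Moreover $\hat z$ is locally bounded in $V$, and
$$
\mathbb E\Big[\mathcal E_t\int_0^tF_j(v,y)\,dw_j\Big]=\int_0^tb_jF_j(\hat v,\hat y)\,ds .
$$

Suppose that $\hat z=0$ on $[0,t_1]$ and that $b$ is constant on $(t_1,t_2)$. With $S(t)=\mathcal D\int_0^t\hat z\,ds$, equation (1.2) gives on this interval
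$$
\rho\hat z'+\mathcal A\hat z+\gamma^*K\gamma\hat z+\mathcal D^*TS=\sigma\sum_jb_j\partial_j\hat z .
$$
Pairing with $\hat z$ and using (1.3), we get
$$
\frac{d}{dt}\int\big(\rho|\hat z|^2+S\cdot TS\big)\le C_b\|\hat z\|_{L^2}^2 .
$$
Hence $\hat z=0$ up to $t_2$, and by induction everywhere. The variables $\mathcal E_t$ are total in $L^2(\mathcal F_t)$, so $z=0$. Definition 1.3 then gives $\varepsilon=0$ and $y=0$. ∎

For $\eta\in(0,1]$, the *$\eta$-system* is obtained by multiplying the $dw_j$ terms of (1.1) by $\sqrt{1-\eta}$, leaving $\mu$ unchanged. In its energy balance, the drift and the quadratic variation add up to $-2\eta\,a(v,v)-2\langle K\gamma v,\gamma v\rangle$, apart from the forcing terms. By (1.3) the system is therefore coercive on $\{\varepsilon\in\mathcal X:v\in V\}$.

The variational theory [19, Theorems 4.2.4 and 4.2.5] gives a unique continuous $\mathcal X$-valued solution with
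$$
\mathbb E\sup_{s\le t}\|\varepsilon(s)\|^2_{\mathcal X}+\mathbb E\int_0^t\|v\|_V^2\,ds<\infty ,
$$
together with Itô's formula for its squared norm. Its output is $y=\gamma v$.

The following lemma, proved in Appendix A, provides our weights.

**Lemma 2.2.** *Let $g\in L^\infty(\partial\mathcal O)$ satisfy $g\ge0$ and $\int_\partial g>0$. For $\alpha\ge1$, let $\psi=\psi_{\alpha,g}\in H^1(\mathcal O)$ solve*
$$
\int\mu\nabla\psi\cdot\nabla f+\alpha\int\psi f=\int_\partial gf\qquad(f\in H^1(\mathcal O)).\tag{2.1}
$$
*There are $\theta\in(0,1)$ and $C$, independent of $\alpha$, such that*
$$
\exp(-C\alpha^{1-\theta/2})\le\psi\le C\alpha^{-\theta/8},\qquad
\|f\nabla\psi\|_{L^2}\le C\|f\|_{H^1}\quad(f\in H^1(\mathcal O)).\tag{2.2}
$$

Write $E_\phi(\varepsilon)=\int\phi\,(\rho|v|^2+q\cdot Tq)$.

**Lemma 2.3** (Weighted power balance). *Let $\psi=\psi_{\alpha,g}$ and $\Theta\in C^2(\mathbb R)$, and suppose that $\phi=\Theta(\psi)$ has a positive lower bound. The solution of the $\eta$-system satisfies, in integrated form,*
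$$
\begin{aligned}
\frac d{dt}\mathbb E\,E_\phi(\varepsilon)={}&\mathbb E\Big[L_\phi(\varepsilon)-2\eta\int\phi\mu|\nabla v|^2+2\langle u-Ky,\phi y\rangle_U\Big]\\
&+\operatorname{Tr}[\phi\rho^{-1}HQH^*],
\end{aligned}\tag{2.3}
$$
*where*
$$
\begin{aligned}
L_\phi(\varepsilon)={}&\int\big(\alpha\psi\Theta'(\psi)+\mu\Theta''(\psi)|\nabla\psi|^2\big)|v|^2\\
&-2\int\Theta'(\psi)\,Tq\cdot P(\nabla\psi)v-\int_\partial g\Theta'(\psi)|v|^2 .
\end{aligned}
$$

*Proof.* By (2.2), multiplication by $\phi$ is bounded on $V$. The equation can thus be tested with $\phi h$ for $h\in V$, and Itô's formula applies to the equivalent squared norm $E_\phi$.

The two terms containing $\mathcal D$ add up to $-2\int Tq\cdot P(\nabla\phi)v$. The second-order term and the quadratic variation of the transport noise give
$$
-2a(v,\phi v)+2(1-\eta)\int\phi\mu|\nabla v|^2=-2\eta\int\phi\mu|\nabla v|^2-\int\mu\nabla\phi\cdot\nabla|v|^2 .
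$$
For smooth $v$, the last integral is evaluated by taking $f=\Theta'(\psi)|v|^2$ in (2.1). This yields the remaining terms of $L_\phi$, and the identity extends to $v\in V$ by (2.2). ∎

## 3. Well-posedness

We use the mean-square inequality of [13], with $c_H$ in the role of $\operatorname{Tr}Q$.

**Definition 3.1.** System (1.1) is *well-posed* if it has a unique solution for all data and, for every $t>0$, there is $m_t$ such that
$$
\mathbb E\|\varepsilon(t)\|_{\mathcal X}^2+\mathbb E\int_0^t\|y\|_U^2\,ds\le m_t\Big(\mathbb E\|\varepsilon_0\|_{\mathcal X}^2+\mathbb E\int_0^t\|u\|_U^2\,ds+c_H\Big).\tag{3.1}
$$
It is *regular with zero feedthrough* if, in addition, $t^{-1}\int_0^ty\,ds\to0$ in mean square as $t\to0$ whenever $\varepsilon_0=0$, $H=0$ and $u$ is constant.

**Theorem 3.2.** *Under Assumption 1.1, system (1.1) is well-posed and regular with zero feedthrough for every $K\in\mathcal L(U)$. The constant $m_t$ depends only on $t,\mathcal O,\mathcal D,m,M,\sigma$ and $\|K\|$. Moreover,*
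$$
\mathbb E\|\varepsilon(t)\|_{\mathcal X}^2\le\mathbb E\|\varepsilon_0\|_{\mathcal X}^2+2\,\mathbb E\int_0^t\langle u-Ky,y\rangle_U\,ds+c_Ht .\tag{3.2}
$$

*Proof. Step 1: a bound independent of $\eta$.* Let $R\ge\max(1,20\|K\|)$. By Lemma 2.2 we can choose $\alpha$ so that $\psi=\psi_{\alpha,R}$ takes values in $[0,1]$. Take $\Theta(s)=1+2s-s^2/2$. On $[0,1]$ we have $1\le\Theta\le5/2$, $1\le\Theta'\le2$ and $\Theta''=-1$. Therefore
$$
\begin{aligned}
L_\phi(\varepsilon)&\le2\alpha\int|v|^2-\int\mu|\nabla\psi|^2|v|^2+C\int|q||\nabla\psi||v|-R\|y\|_U^2\\
&\le C_R\|\varepsilon\|_{\mathcal X}^2-R\|y\|_U^2 .
\end{aligned}
$$
Also,
$$
2\langle u-Ky,\phi y\rangle_U\le5\|u\|_U\|y\|_U+5\|K\|\|y\|_U^2\le\frac{25}R\|u\|_U^2+\frac R2\|y\|_U^2 .
$$
Lemma 2.3 and Gronwall's lemma give, for every $\eta$,
$$
\mathbb E\|\varepsilon(t)\|_{\mathcal X}^2+\frac R2\,\mathbb E\int_0^t\|y\|_U^2\,ds\le e^{C_Rt}\Big(3\,\mathbb E\|\varepsilon_0\|_{\mathcal X}^2+\frac{25}R\,\mathbb E\int_0^t\|u\|_U^2\,ds+3c_Ht\Big).\tag{3.3}
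$$

*Step 2: existence.* Denote the approximate solutions by $(\varepsilon^\eta,y^\eta)$. By (3.3) and Itô's isometry, every term of the $\eta$-version of (1.2) other than $\mathcal Az^\eta(t)$ is bounded in $L^2(\Omega;V^*)$. Since
$$
\|z\|_V\le C(\|\mathcal Az\|_{V^*}+\|z\|_{L^2}),
$$
the family $z^\eta(t)$ is bounded in $L^2(\Omega;V)$, locally uniformly in $t$.

Along a sequence $\eta\to0$, the pairs $(\varepsilon^\eta,y^\eta)$ converge weakly in $L^2_{\mathbb F}([0,t];\mathcal X\times U)$ for all $t$. For each $t$, $z^\eta(t)$ then converges weakly in $L^2(\Omega;L^2)$, hence in $L^2(\Omega;V)$. The integrals in (1.2) are continuous affine functions of $(\varepsilon^\eta,y^\eta)$, so they converge weakly too.

Consequently $\varepsilon^\eta(t)$ converges weakly in $L^2(\Omega;\mathcal X)$ for every $t$, and a progressively measurable version of the limit is a solution. It is unique by Theorem 2.1. It satisfies (3.3), and thus (3.1), by weak lower semicontinuity.

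*Step 3: regularity and power balance.* Let $\varepsilon_0=0$ and $H=0$. By (3.3), the squared norm of $u\mapsto y$ on $L^2_{\mathbb F}([0,t];U)$ is at most $50R^{-2}e^{C_Rt}$. As $R$ can be arbitrarily large, this norm tends to zero with $t$. Regularity follows by the Cauchy–Schwarz inequality.

For $K=0$, inequality (3.2) follows from (2.3) with $\Theta=1$ by passing to the weak limit. A solution for general $K$ is a solution for $K=0$ with input $u-Ky$, so (3.2) holds in general. ∎

A strict inequality in (3.2) would mean that energy is lost at infinitely small scales. The next theorem, proved in Appendix B, excludes this in two cases. In both, $T$ is merely measurable.

**Theorem 3.3.** *Suppose that $N=1$, or that $\rho$ is constant and $\mathcal O$ is convex with $C^2$ boundary. Then equality holds in (3.2) for all data.*

**Remark 3.4.** On bounded time intervals, weak noise changes the free motion only slightly. Let $\mathcal D=\nabla$, $K=0$, $u=0$ and $H=0$. Let $\varepsilon^0$ solve the conservative equation with $\sigma=0$, starting from a deterministic $\varepsilon_0$ in the domain of its generator.

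The mean $\bar\varepsilon=\mathbb E\varepsilon$ solves the system with $\eta=1$. Hence $2\int_0^ta(\bar v,\bar v)\,ds\le\|\varepsilon_0\|_{\mathcal X}^2$ and $\frac d{dt}\langle\bar\varepsilon,\varepsilon^0\rangle_{\mathcal X}=-a(\bar v,v^0)$. With (3.2) this gives
$$
\mathbb E\|\varepsilon(t)-\varepsilon^0(t)\|_{\mathcal X}^2\le2\int_0^ta(\bar v,v^0)\,ds=O(\sigma).
$$

## 4. Stabilization and observability

**Assumption 4.1.** The range $\mathcal D(V)$ is closed in $L^2$, and $q_0\in\mathcal D(V)$ almost surely.

The range is closed for the gradient by Poincaré's inequality, and for the symmetrized gradient by Korn's inequality. The second condition says that the initial strain comes from a displacement. It is preserved in time, and it is automatic for a string.

**Theorem 4.2.** *Let Assumptions 1.1 and 4.1 hold. Let $K$ be multiplication by $\kappa\in L^\infty(\partial\mathcal O)$, where $\kappa\ge0$ and $\int_\partial\kappa>0$.*

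1. *For every $t_f>0$ there is $\vartheta\in(0,1)$ such that, when $u=0$ and $H=0$,*
$$
\mathbb E\|\varepsilon(t_f)\|_{\mathcal X}^2\le\vartheta^2\,\mathbb E\|\varepsilon_0\|_{\mathcal X}^2 .
$$
2. *There are $C,\omega>0$ such that, for all $u$, $H$ and $t\ge0$,*
$$
\mathbb E\|\varepsilon(t)\|_{\mathcal X}^2\le C\Big(e^{-\omega t}\,\mathbb E\|\varepsilon_0\|_{\mathcal X}^2+\mathbb E\int_0^te^{-\omega(t-s)}\|u(s)\|_U^2\,ds+c_H\Big).
$$

*The constants depend only on $\mathcal O,\mathcal D,m,M,\sigma,\kappa$ and, for $\vartheta$, on $t_f$.*

To prepare the proof, fix $\eta\in(0,1/2]$ and let $\varepsilon$ solve the $\eta$-system with $u=0$ and $H=0$. Lemma 2.3 with $\Theta=1$ shows that $E(t)=\mathbb E\|\varepsilon(t)\|_{\mathcal X}^2$ satisfies
$$
E'=-\mathbb E\,\ell(v),\qquad \ell(v):=2\int_\partial\kappa|v|^2+2\eta\,a(v,v).\tag{4.1}
$$

Write $\varepsilon=\bar\varepsilon+\tilde\varepsilon$ with $\bar\varepsilon=\mathbb E[\varepsilon\mid\mathcal F_0]$. The mean $\bar\varepsilon$ solves the system with $\eta=1$. The fluctuation $\tilde\varepsilon$ starts from zero, so $\tilde q=\mathcal D\tilde z$ with $\tilde z(t)=\int_0^t\tilde v\,ds$. The expectation of each quadratic form below is the sum of its expectations on the two parts.

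For $\lambda\ge1$ put
$$
\mathbb E_\lambda F=\mathbb E\int_0^\infty e^{-2\lambda t}F(t)\,dt .
$$
By (4.1) and (1.3), $\mathbb E\int_0^\infty\|v\|_V^2\,dt<\infty$ for fixed $\eta$. This justifies the integrations by parts in time that follow.

**Proposition 4.3.** *There are $\lambda_0$ and $C$, independent of $\eta$, such that*
$$
\mathbb E_\lambda\|\bar v\|_V^2\le\exp(C\lambda^{1-\theta/2})\,\mathbb E_\lambda\ell(v)\qquad(\lambda\ge\lambda_0).
$$

*Proof.* Let $\psi=\psi_{\alpha,\kappa}$, with $\alpha\ge1$ to be chosen, and set
$$
\begin{aligned}
I_1&=\mathbb E_\lambda\int\psi^2|\tilde v|^2,& I_2&=\mathbb E_\lambda\int\mu|\nabla\psi|^2|\tilde v|^2,\\
I_3&=\mathbb E_\lambda\int\psi^2|\tilde q|^2,& I_4&=\mathbb E_\lambda\int\mu\psi^2|\nabla\tilde z|^2 .
\end{aligned}
$$
These are finite by (2.2). The constants in this proof do not depend on $\alpha$, $\lambda$ or $\eta$.

*Step 1: the fluctuating strain is controlled by the fluctuating velocity.* Let $\varpi\ge0$ be a weight, on $\mathcal O$ or on $\partial\mathcal O$, for which $h\mapsto\int\varpi|h|^2$ is continuous on $V$. Since $\tilde z(0)=0$,
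$$
\mathbb E_\lambda\int\varpi\,\tilde v\cdot\tilde z=\lambda\,\mathbb E_\lambda\int\varpi|\tilde z|^2\ge0 .\tag{4.2}
$$
The Cauchy–Schwarz inequality and an expansion of the square then give
$$
\lambda^2\,\mathbb E_\lambda\int\varpi|\tilde z|^2\le\mathbb E_\lambda\int\varpi|\tilde v|^2=\mathbb E_\lambda\int\varpi|2\lambda\tilde z-\tilde v|^2 .\tag{4.3}
$$

The process $\psi^2\tilde z$ is absolutely continuous in $V$. The product rule for $\langle\tilde p,\psi^2\tilde z\rangle$ therefore has no covariation term. Its stochastic integral is a martingale by the Burkholder–Davis–Gundy inequality. We obtain
$$
\begin{aligned}
2\lambda\,\mathbb E_\lambda\int\rho\psi^2\tilde v\cdot\tilde z=\mathbb E_\lambda\Big[&\int\rho\psi^2|\tilde v|^2-a(\tilde v,\psi^2\tilde z)\\
&-\int T\tilde q\cdot\mathcal D(\psi^2\tilde z)-\int_\partial\kappa\psi^2\tilde v\cdot\tilde z\Big].
\end{aligned}
$$
By (4.2), the left-hand side and $\mathbb E_\lambda\int_\partial\kappa\psi^2\tilde v\cdot\tilde z$ are nonnegative. Hence
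$$
\mathbb E_\lambda\,a(\tilde v,\psi^2\tilde z)+\mathbb E_\lambda\int T\tilde q\cdot\mathcal D(\psi^2\tilde z)\le MI_1 .\tag{4.4}
$$

For the first term, integration by parts in time and (4.3) give
$$
\begin{aligned}
\mathbb E_\lambda\,a(\tilde v,\psi^2\tilde z)&=\lambda I_4+2\,\mathbb E_\lambda\int\mu\psi\sum_j\partial_j\psi\;\partial_j\tilde z\cdot(2\lambda\tilde z-\tilde v)\\
&\ge\lambda I_4-2\sqrt{I_2I_4}\ \ge\ \frac\lambda2I_4-\frac2\lambda I_2 .
\end{aligned}
$$
For the second term,
$$
T\tilde q\cdot\mathcal D(\psi^2\tilde z)=\psi^2T\tilde q\cdot\tilde q+2\psi\,T\tilde q\cdot P(\nabla\psi)\tilde z\ge-C|\nabla\psi|^2|\tilde z|^2 ,
$$
so by (4.3) it is at least $-C\lambda^{-2}I_2$. Thus (4.4) yields $\lambda I_4\le C(I_1+\lambda^{-1}I_2)$.

Since $\tilde q=\mathcal D\tilde z$, (4.3) also gives $I_3\le C(I_4+\lambda^{-2}I_1)$. Therefore
$$
\lambda I_3\le C(I_1+\lambda^{-1}I_2).\tag{4.5}
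$$

*Step 2: the weighted balance of the fluctuation.* Apply Lemma 2.3 with $\Theta(s)=s^2$ to $\varepsilon$. Apply it again to $\bar\varepsilon$, with $\eta=1$, and subtract. This gives
$$
\begin{aligned}
2\lambda\,\mathbb E_\lambda E_{\psi^2}(\tilde\varepsilon)={}&2\alpha I_1+2I_2+2(1-\eta)\,\mathbb E_\lambda\int\psi^2\mu|\nabla\bar v|^2\\
&-4\,\mathbb E_\lambda\int\psi\,T\tilde q\cdot P(\nabla\psi)\tilde v\\
&-2\,\mathbb E_\lambda\Big[\int_\partial\kappa(\psi+\psi^2)|\tilde v|^2+\eta\int\psi^2\mu|\nabla\tilde v|^2\Big].
\end{aligned}
$$
The left-hand side is at most $2M\lambda(I_1+I_3)$. In absolute value, the second line is at most $I_2+CI_3$. The third is at most $C\,\mathbb E_\lambda\ell(\tilde v)$, because $\psi\le C$. Using (4.5) and $\eta\le1/2$, we find $C_0\ge1$ such that
$$
2\alpha I_1+I_2+\mathbb E_\lambda\int\psi^2\mu|\nabla\bar v|^2\le C_0\big(\lambda I_1+\lambda^{-1}I_2+\mathbb E_\lambda\ell(\tilde v)\big).
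$$

Take $\lambda\ge\lambda_0:=C_0$ and $\alpha=C_0\lambda$. The terms $I_1$ and $I_2$ on the right are absorbed, and the lower bound in (2.2) gives
$$
\mathbb E_\lambda\,a(\bar v,\bar v)\le\exp(C\lambda^{1-\theta/2})\,\mathbb E_\lambda\ell(\tilde v).
$$
It remains to add $\mathbb E_\lambda\int_\partial\kappa|\bar v|^2\le\mathbb E_\lambda\ell(\bar v)$ and apply (1.3). ∎

*Proof of Theorem 4.2. Step 1: the mean velocity determines the initial state.* We claim that, for every $s>0$, almost surely,
$$
\|\varepsilon_0\|_{\mathcal X}^2\le C_s\int_0^s\|\bar v\|_V^2\,dt .\tag{4.6}
$$
Indeed,
$$
\bar p'=-\mathcal A\bar v-\gamma^*\kappa\gamma\bar v-\mathcal D^*T(q_0+\mathcal D\bar z).
$$
Integrating against a function in $C_c^\infty(0,s)$ with integral one gives
$$
\|\mathcal D^*Tq_0\|_{V^*}\le C_s\|\bar v\|_{L^2(0,s;V)} .
$$
By Assumption 4.1, $q_0=\mathcal Dz_0$ with $\|z_0\|_V\le C\|q_0\|_{L^2}$. Pairing with $z_0$ yields $\|q_0\|_{L^2}\le C_s\|\bar v\|_{L^2(0,s;V)}$. Hence
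$$
\int_0^s\|\bar\varepsilon\|_{\mathcal X}^2\,dt\le C_s\int_0^s\|\bar v\|_V^2\,dt .
$$
The energy identity for $\bar\varepsilon$ gives $\|\varepsilon_0\|_{\mathcal X}^2\le\|\bar\varepsilon(t)\|_{\mathcal X}^2+C\|\bar v\|^2_{L^2(0,s;V)}$ for $t\le s$. Averaging in $t$ proves (4.6).

*Step 2: assertion 1.* Combine (4.6) for $s=t_f/2$ with Proposition 4.3 and (4.1). With $\Lambda=C_{t_f}\exp(\lambda t_f+C\lambda^{1-\theta/2})$ and $C_{t_f}\ge1$, we get
$$
E(0)\le\Lambda\,\mathbb E_\lambda\ell(v)\le\Lambda\big(E(0)-E(t_f)+e^{-2\lambda t_f}E(0)\big).
$$
Since $1-\theta/2<1$, we can fix $\lambda\ge\lambda_0$ with $\Lambda e^{-2\lambda t_f}\le1/2$. Then
$$
E(t_f)\le\Big(1-\frac1{2\Lambda}\Big)E(0).
$$
This bound is independent of $\eta$, so it passes to the weak limit.

*Step 3: assertion 2.* Now let $\varepsilon$ solve (1.1), and take $t_f=1$. Restart at an integer $l$ and split the solution into its free and forced parts. Use assertion 1, estimate (3.1) and the inequality $(\vartheta A+B)^2\le\vartheta A^2+B^2/(1-\vartheta)$. They give
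$$
\mathbb E\|\varepsilon(l+1)\|_{\mathcal X}^2\le\vartheta\,\mathbb E\|\varepsilon(l)\|_{\mathcal X}^2+C\Big(\mathbb E\int_l^{l+1}\|u\|_U^2\,ds+c_H\Big).
$$
Iterating, and using (3.3) between integers, completes the proof. ∎

Observability follows by comparing the damped and undamped systems, as in Haraux [8].

**Corollary 4.4.** *Let Assumption 4.1 and the hypothesis of Theorem 3.3 hold, and take $K=0$, $u=0$ and $H=0$. For every $\Gamma\subset\partial\mathcal O$ of positive surface measure and every $t_f>0$,*
$$
C_{\Gamma,t_f}^{-1}\,\mathbb E\|\varepsilon_0\|_{\mathcal X}^2\le\mathbb E\int_0^{t_f}\!\!\int_\Gamma|y|^2\,dt\le C_{\Gamma,t_f}\,\mathbb E\|\varepsilon_0\|_{\mathcal X}^2 .
$$

*Proof.* The upper bound is (3.1). The pair $(\varepsilon,y)$ also solves the system with damping $\kappa=\mathbf 1_\Gamma$ and input $\mathbf 1_\Gamma y$. Theorems 3.2 and 4.2 give
$$
\|\varepsilon(t_f)\|_{L^2(\Omega;\mathcal X)}\le\vartheta\,\|\varepsilon_0\|_{L^2(\Omega;\mathcal X)}+C_{t_f}\|\mathbf 1_\Gamma y\|_{L^2_{\mathbb F}([0,t_f];U)} .
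$$
By Theorem 3.3 the left-hand side equals $\|\varepsilon_0\|_{L^2(\Omega;\mathcal X)}$. Since $\vartheta<1$, the lower bound follows. ∎

## 5. Illustration on a vibrating string and a membrane

Consider on $(0,1)$ the string
$$
\rho\,dv=\partial_\zeta F\,dt+\sigma\,\partial_\zeta v\,dw+H\,dW,\qquad dq=\partial_\zeta v\,dt,\qquad F=Tq+\mu\,\partial_\zeta v .
$$
The input is $-F(0,t)$, the output is $v(0,t)$, and the damper is $F(1,t)+v(1,t)=0$. For $\sigma=0$ this is the example of [13], up to the sign of the input. It is treated there with $C^1$ coefficients and additive noise in the domain of the generator.

For $\sigma>0$, let $\rho$ and $T$ be any coefficients satisfying Assumption 1.1, and let the additive noise be any trace class one. The string is then well-posed and regular, satisfies the exact power balance, and obeys the estimate of Theorem 4.2. Without damper, input and additive noise, its mean energy is constant. It is then exactly observable in mean square from either end, in any time. This contrasts with the deterministic counterexamples of [4].

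Next let $\mathcal O$ be the unit disc, with $\mathcal D=\nabla$, $\rho=1$, $T=I$ and $K=0$. Let $s_l$ be the first positive zero of the derivative of the Bessel function $J_l$. In polar coordinates, the Neumann eigenfunctions $e_l=J_l(s_lr)\cos l\varphi$ satisfy
$$
\frac{\|\gamma e_l\|_U^2}{\|e_l\|_{L^2}^2}=\frac2{1-l^2/s_l^2}\longrightarrow\infty ,
$$
because $s_l/l\to1$. The corresponding standing waves violate (3.1) when $\sigma=0$. Furthermore, a short arc is avoided by a ray bouncing along a diameter, so the deterministic membrane is not exactly observable from it [1, 20].

For every $\sigma>0$ the membrane is well-posed. For initial strains that are gradients, it is exactly observable in mean square from that arc, and damping on the arc stabilizes it exponentially. By Theorem 3.3, all the mean energy lost leaves through the damper.

## 6. Conclusion and perspectives

Transport noise on the momentum makes wave systems with force and velocity ports well-posed and regular, in every dimension and in measurable media. Under Assumption 4.1 it also removes the geometric control condition from boundary stabilization.

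Three questions remain open.

- Outside the cases of Theorem 3.3, we have not decided whether (3.2) is an equality. Part of the decay in Theorem 4.2 could there be due to loss at infinitely small scales. A proof of equality would extend Corollary 4.4 at once.
- Our constants are not uniform as $\sigma\to0$, and their optimal order is unknown.
- Uniqueness was proved only among solutions adapted to the filtration generated by $\mathcal F_0$ and the noise.

## Appendix A. Proof of Lemma 2.2

Let $\mathfrak m$ be the sum of Lebesgue measure on $\mathcal O$ and surface measure on $\partial\mathcal O$. By the Sobolev and trace embeddings, there is $r>2$ with $\|f\|_{L^r(\mathfrak m)}\le C\|f\|_{H^1}$. Put $s=2-4/r$ and $\theta=s/(1+s)$.

*Step 1: a bound for subsolutions.* Let $A,B>0$. Suppose that $\chi\in H^1$ satisfies $\|\chi^+\|_{H^1}\le B$ and
$$
\int\mu\nabla\chi\cdot\nabla f\le A\int f\,d\mathfrak m\qquad(0\le f\in H^1).
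$$
We show by Stampacchia's method that
$$
\chi\le C(B+A^{1-\theta}B^\theta).\tag{A.1}
$$

For $l>0$ let $\pi(l)=\mathfrak m\{\chi>l\}$, so that $\pi(l)\le CB^2/l^2$. Testing with $f=(\chi-l)^+$ gives
$$
\|f\|_{H^1}^2\le CA\|f\|_{H^1}\pi(l)^{1-1/r}+C\|f\|_{H^1}^2\pi(l)^{1-2/r}.
$$
For $l\ge C_1B$ with $C_1$ large, the last term is absorbed. Hence
$$
\pi(l')\le(CA)^r(l'-l)^{-r}\pi(l)^{r-1}\qquad(l'>l\ge C_1B).
$$
Since $r-1>1$, the iteration lemma [9, Chapter II, Lemma B.1] gives $\pi(l_0+d)=0$ for any $l_0\ge C_1B$, where
$$
d=CA\,\pi(l_0)^{1-2/r}\le CA(B/l_0)^s .
$$
The choice $l_0=C_1B+A^{1-\theta}B^\theta$ proves (A.1), because $(1-\theta)s=\theta$.

*Step 2: the upper bound.* Testing (2.1) with the negative part of $\psi$ shows that $\psi\ge0$. Testing with $\psi$ and using (1.3) gives
$$
\|\nabla\psi\|_{L^2}^2+\alpha\|\psi\|_{L^2}^2\le C\|\psi\|_{L^2}^{1/2}\|\psi\|_{H^1}^{1/2}.
$$
This yields successively $\|\psi\|_{H^1}\le C$, $\|\psi\|_{L^2}\le C\alpha^{-1/2}$ and $\|\psi\|_{H^1}\le C\alpha^{-1/8}$. Now apply (A.1) to $\psi$ with $A=\|g\|_\infty$.

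*Step 3: the lower bound.* We use Moser's logarithmic substitution. For $\delta>0$ let $\chi=-\log(\psi+\delta)$. Testing (2.1) with $h/(\psi+\delta)$, where $0\le h\in H^1\cap L^\infty$, gives
$$
\int\mu\nabla\chi\cdot\nabla h+\int\mu|\nabla\chi|^2h+\int_\partial ge^\chi h\le\alpha\int h .
$$
Taking $h=1$, and using $(\chi^+)^2\le e^\chi$ and (1.3), we get $\|\chi^+\|_{H^1}^2\le C\alpha$.

Dropping the two nonnegative terms and truncating $h$ shows that Step 1 applies with $A=\alpha$. Thus $\chi\le C\alpha^{1-\theta/2}$, and we let $\delta\to0$.

*Step 4: the multiplier bound.* For smooth $f$, testing (2.1) with $\psi f^2$ gives
$$
\int\mu|\nabla\psi|^2f^2\le-2\int\mu\psi f\,\nabla\psi\cdot\nabla f+\int_\partial g\psi f^2 .
$$
Since $\psi\le C$, Young's inequality gives $\|f\nabla\psi\|_{L^2}\le C\|f\|_{H^1}$. This extends to $H^1$ by density. ∎

## Appendix B. Proof of Theorem 3.3

As in Section 3, it suffices to take $K=0$. We prove the reverse of (3.2). By (3.1) and density, $u$ may be taken to be an adapted step process.

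*Step 1: regularization.* Write $(f,h)_\rho=\int\rho f\cdot h$. Choose an orthonormal basis $(e_i)$ for this inner product with $\mathcal Ae_i=a_i\rho e_i$, $a_i\ge0$. For $\delta\in(0,1]$ define
$$
J_\delta=(\rho+\delta\mathcal A)^{-1}:V^*\to V,\qquad J_\delta F=\sum_i\frac{\langle F,e_i\rangle}{1+\delta a_i}\,e_i .
$$
As $\delta\to0$, this expansion gives the following strong convergences, with uniform bounds:
$$
\delta J_\delta\to0\ \text{ from }V^*\text{ to }V,\qquad J_\delta\rho\to I\ \text{ on }L^2\text{ and on }V.\tag{B.1}
$$
Put $f=J_\delta p$ and $r=(v-f)/\delta$. Then $-\operatorname{div}(\mu\nabla f)=\rho r$, with zero conormal derivative.

*Step 2: the noise returns the energy.* Let $h_j=\sigma\rho^{-1}\partial_jf$. Under either hypothesis $h_j\in V$, and
$$
\sum_j\nu_j\gamma h_j=0,\qquad\sum_j\partial_jh_j=-\frac2\sigma\rho r,\qquad\sum_ja(h_j,h_j)\le2(r,r)_\rho .
$$
For $N=1$ this is immediate, and the last relation is an equality. On a convex $C^2$ domain, solutions of the Neumann problem lie in $H^2$ and satisfy $\|\nabla^2f\|_{L^2}\le\|\Delta f\|_{L^2}$ [7, Section 3.1]. For constant $\rho$ this gives the claim.

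Writing $F_j=F_j(v,y)$, we deduce
$$
\sigma\sum_j\langle F_j,h_j\rangle=2(v,r)_\rho,\qquad\sum_j(h_j,h_j)_\rho=2a(f,f)=2(f,r)_\rho .
$$
For $F\in V^*$ and $h\in V$ one has
$$
\langle F,J_\delta F\rangle\ge2\langle F,h\rangle-(h,h)_\rho-\delta a(h,h).
$$
Apply this to $F=\sigma F_j$ and $h=h_j$, and sum over $j$:
$$
\sigma^2\sum_j\langle F_j,J_\delta F_j\rangle\ge4(v,r)_\rho-2(f+\delta r,r)_\rho=2(v,r)_\rho .\tag{B.2}
$$

*Step 3: the kinetic energy.* By (1.2), $p_i=\langle p,e_i\rangle$ is a scalar Itô process with drift $\langle G,e_i\rangle-a_ip_i$. Sum Itô's formulas for $p_i^2/(1+\delta a_i)$, noting that all series converge absolutely. This gives
$$
\frac d{dt}\mathbb E\langle p,f\rangle=\mathbb E\Big[2\langle G,f\rangle-2(v,r)_\rho+\sigma^2\sum_j\langle F_j,J_\delta F_j\rangle\Big]+c_{H,\delta},
$$
where $c_{H,\delta}=\sum_i\|Q^{1/2}H^*e_i\|^2/(1+\delta a_i)\to c_H$. By (B.2),
$$
\frac d{dt}\mathbb E\langle p,f\rangle\ge2\,\mathbb E\Big[\langle u,\gamma f\rangle_U-\int Tq\cdot\mathcal Df\Big]+c_{H,\delta}.\tag{B.3}
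$$

*Step 4: a corrected strain.* Apply $\delta J_\delta$ to (1.2), and use $\delta J_\delta\mathcal Az(t)=z(t)-\int_0^tf\,ds$. It follows that $z+\delta f$ is an Itô process in $V$ with drift $f+\delta J_\delta G$. Hence $q^\sharp=q+\delta\mathcal Df$ is an Itô process in $L^2$. Dropping its nonnegative quadratic variation, we get
$$
\frac d{dt}\mathbb E\int q^\sharp\cdot Tq^\sharp\ge2\,\mathbb E\int Tq^\sharp\cdot\mathcal D(f+\delta J_\delta G).
$$
Add (B.3) and use $T(q^\sharp-q)\cdot\mathcal Df\ge0$. For $E_\delta=\langle p,f\rangle+\int q^\sharp\cdot Tq^\sharp$ this yields
$$
\mathbb E\,E_\delta(t)-\mathbb E\,E_\delta(0)\ge2\,\mathbb E\int_0^t\Big[\langle u,\gamma f\rangle_U+\int Tq^\sharp\cdot\mathcal D(\delta J_\delta G)\Big]ds+c_{H,\delta}\,t .
$$

Now let $\delta\to0$. By (B.1) and dominated convergence, $\mathbb E\,E_\delta(s)\to\mathbb E\|\varepsilon(s)\|_{\mathcal X}^2$ for each $s$, and the term containing $\delta J_\delta G$ tends to zero. Finally,
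$$
\int_{s_1}^{s_2}\gamma f\,ds=\gamma J_\delta\rho\big(z(s_2)-z(s_1)\big)\longrightarrow\int_{s_1}^{s_2}y\,ds\quad\text{in }L^2(\Omega;U).
$$
Since $u$ is a step process, the input term converges to $2\,\mathbb E\int_0^t\langle u,y\rangle_U\,ds$. This proves the reverse of (3.2). ∎

## References

[1] C. Bardos, G. Lebeau and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.* 30, 1992.

[2] E. Bernardi and A. Lanconelli. Regularization by noise for Gevrey well-posedness of a weakly hyperbolic operator. arXiv:2603.05050, 2026.

[3] C. Bernardin. Thermal conductivity for a noisy disordered harmonic chain. *J. Stat. Phys.* 133, 2008.

[4] C. Castro and E. Zuazua. Concentration and lack of observability of waves in highly heterogeneous media. *Arch. Ration. Mech. Anal.* 164, 2002.

[5] F. Flandoli, L. Galeati and D. Luo. Eddy heat exchange at the boundary under white noise turbulence. *Philos. Trans. Roy. Soc. A* 380, 2022.

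[6] F. Flandoli, M. Gubinelli and E. Priola. Well-posedness of the transport equation by stochastic perturbation. *Invent. Math.* 180, 2010.

[7] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[8] A. Haraux. Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps. *Portugal. Math.* 46, 1989.

[9] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.

[10] H. Kuettler and M. Waurick. Exponential stability of port-Hamiltonian systems with unstructured, measurable Hamiltonian densities. arXiv:2610.41326, 2026.

[11] F.-Z. Lahbiri and S. Hadd. A functional analytic approach to infinite dimensional stochastic linear systems. arXiv:2005.07254, 2020.

[12] F. Lamoline and A. Hastir. On Dirac structure of infinite-dimensional stochastic port-Hamiltonian systems. arXiv:2210.06358, 2022.

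[13] F. Lamoline and J. J. Winkin. Well-posedness of stochastic port-Hamiltonian systems on infinite-dimensional spaces. arXiv:1907.04158, 2019.

[14] I. Lasiecka and R. Triggiani. Sharp regularity theory for second order hyperbolic equations of Neumann type, Part I. *Ann. Mat. Pura Appl.* 157, 1990.

[15] Y. Le Jan and O. Raimond. Integration of Brownian vector fields. *Ann. Probab.* 30, 2002.

[16] C. Liu and D. Luo. Structure preservation and emergent dissipation in stochastic wave equations with transport noise. arXiv:2512.23309, 2025.

[17] Q. Lü. Stochastic well-posed systems and well-posedness of some stochastic partial differential equations with boundary control and observation. *SIAM J. Control Optim.* 53, 2015.

[18] M. Maurelli. Wiener chaos and uniqueness for stochastic transport equation. *C. R. Math. Acad. Sci. Paris* 349, 2011.

[19] C. Prévôt and M. Röckner. *A Concise Course on Stochastic Partial Differential Equations*. Springer, 2007.

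[20] J. Ralston. Solutions of the wave equation with localized energy. *Comm. Pure Appl. Math.* 22, 1969.

[21] D. Tataru. On the regularity of boundary traces for the wave equation. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* 26, 1998.

[22] M. Tucsnak and G. Weiss. Well-posed systems: the LTI case and beyond. *Automatica* 50, 2014.

[23] X. Zhang. Carleman and observability estimates for stochastic wave equations. *SIAM J. Math. Anal.* 40, 2008.

[24] H. Zwart, Y. Le Gorrec, B. Maschke and J. Villegas. Well-posedness and regularity of hyperbolic boundary control systems on a one-dimensional spatial domain. *ESAIM Control Optim. Calc. Var.* 16, 2010.
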